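\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[a4paper]{geometry}
\usepackage{algorithm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Om}{\Omega^{\rm o}}
\newcommand{\bH}{\bar H}
\newcommand{\csol}{c_{\rm sol}}
\newcommand{\cnc}{c_{\rm nc}}
\DeclareMathOperator{\rmint}{int}
\DeclareMathOperator{\sgn}{sgn}

\title{A short proof of the complexity guarantees of the Newton-CG based
barrier method for nonconvex conic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He and Lu proved that their Newton-conjugate gradient (Newton-CG) based barrier method finds an $(\epsilon,\sqrt\epsilon)$-second-order stationary point of a nonconvex conic problem with high probability, using $\cO(\epsilon^{-3/2})$ iterations and Cholesky factorizations and $\widetilde\cO(\epsilon^{-3/2}\min\{n,\epsilon^{-1/4}\})$ other basic operations. We give a short proof of this result for the same method and with the same constants. A single inequality for the quadratic model replaces three separate line search analyses. The most technical ingredient, the correctness of the capped CG subroutine, was previously imported from an argument for accelerated gradient methods. We derive it directly from the Bessel and Cauchy--Schwarz inequalities.
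\end{abstract}

\section{Introduction}\label{sec:intro}

This paper is concerned with the problem
\begin{equation}\label{prob}
\min_x\{f(x): Ax=b,\ x\in\cK\}.
\end{equation}
Here $A\in\bR^{m\times n}$ has rank $m$, and the convex cone $\cK\subseteq\bR^n$ is closed and pointed. We suppose that $\Om=\{x\in\rmint\cK:Ax=b\}$ is nonempty, and that the possibly nonconvex function $f$ is twice continuously differentiable on $\Om$.

Approximate second-order stationary points (SOSPs) can be computed by Newton-CG methods. For unconstrained problems, Royer, O'Neill and Wright \cite{ROW20} introduced a \emph{capped CG method}, which returns either a damped Newton step or a direction of negative curvature. With it they found an $(\epsilon,\sqrt\epsilon)$-SOSP in $\cO(\epsilon^{-3/2})$ iterations. O'Neill and Wright \cite{OW21} handled nonnegativity constraints by adding a logarithmic barrier. He and Lu \cite{HL} then treated \eqref{prob} in general. Their main result \cite[Theorems 8 and 9]{HL} bounds the numbers of iterations and operations of a Newton-CG based barrier (NCGB) method.\footnote{Statement numbers refer to the arXiv version of \cite{HL} revised on September 30, 2022.} The barrier method of Dvurechensky and Staudigl \cite{DS21} has an iteration bound of the same order, but it solves cubic regularized subproblems exactly.

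The proof in \cite{HL} has two layers. The outer layer analyzes the line search once for each of three kinds of directions, much as in \cite{XW21}. The inner layer is the theory of the capped CG method, which \cite{HL} takes from \cite{ROW20}, as do later works such as \cite{HZ26,HHL23,HLP23}. Its core is \cite[Theorem 2]{ROW20}: if the CG residual decays too slowly, then a difference of two CG iterates has negative curvature. That theorem is proved in a technical appendix of \cite{ROW20}, by adapting the analysis of accelerated gradient descent in \cite{CDHS17}.

We prove both layers, with the following simplifications.
\begin{itemize}
\item \emph{Inner layer.} Let $E_i$ be the energy that CG removes from step $i$ onward, and $S_i$ the sum of the reciprocal squared residual norms up to step $i$. In the absence of negative curvature, Bessel's inequality bounds the product $E_iS_i$. The Cauchy--Schwarz inequality then makes the quotient $E_i/S_i$ decay at the accelerated rate (Theorem~\ref{thm:cg}). No auxiliary points, functions or polynomials are constructed.
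\item \emph{Outer layer.} Every direction $d$ has a weight $\omega>0$ such that the quadratic model decreases by at least $\omega\|td\|^2$ for all $t\in[0,1]$, and the line search asks for a fixed fraction of that amount. One calculation therefore covers all steps (Lemma~\ref{lem:descent}). It yields exactly the constants of \cite{HL}, and it needs neither a gradient bound nor a bounded level set.
\end{itemize}
Three classical facts are quoted: the Hessian comparison for self-concordant barriers, the orthogonality relations of CG, and the error bound for the randomized Lanczos method. No result of \cite{HL} and no result on capped CG is assumed. The method and its constants are due to He and Lu. So are the ideas behind Lemmas~\ref{lem:fosp} and~\ref{lem:short} and the final counting argument, which build on \cite{OW21,ROW20}. Remark~\ref{rem:cg} gives the antecedents of our CG argument.

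Section~\ref{sec:prelim} collects facts about barriers, and Section~\ref{sec:opt} gives a test for approximate stationarity. Section~\ref{sec:method} describes the method and analyzes its subroutines. The complexity bounds are proved in Section~\ref{sec:complexity}.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\cK^*$ for the dual cone. We set $\sgn(0)=1$ and $c/0=\infty$ for $c>0$. The symbol $\widetilde\cO$ hides logarithmic factors.

Fix a $\vartheta$-logarithmically homogeneous self-concordant barrier $B$ for $\cK$, where $\vartheta\ge1$. Thus $B$ is a convex $C^3$ function on $\rmint\cK$ that tends to infinity at the boundary, $B(tx)=B(x)-\vartheta\ln t$ for $t>0$, and every restriction $\varphi(t)=B(x+tu)$ satisfies $|\varphi'''|\le2(\varphi'')^{3/2}$. Since $\cK$ is pointed, $\nabla^2B(x)$ is positive definite. It defines the local norms
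\[
\|u\|_x=\big(u^T\nabla^2B(x)u\big)^{1/2},\qquad
\|s\|_x^*=\big(s^T[\nabla^2B(x)]^{-1}s\big)^{1/2},\qquad
\|W\|_x^*=\max_{\|u\|_x\le1}\|Wu\|_x^*
\]
of vectors $u,s$ and matrices $W$. By \cite[Theorem 2.1.1]{NN94}, if $x\in\rmint\cK$ and $r=\|h\|_x<1$, then
\begin{equation}\label{dikin}
x+h\in\rmint\cK,\qquad (1-r)^2\nabla^2B(x)\preceq\nabla^2B(x+h)\preceq(1-r)^{-2}\nabla^2B(x).
\end{equation}
The next lemma is also standard \cite{NN94}. We include its proof for completeness.

\begin{lemma}\label{lem:barrier}
Let $x\in\rmint\cK$, $\|h\|_x\le\beta<1$ and $s\in\bR^n$. Then:
\begin{enumerate}[{\rm (i)}]
\item $\|\nabla B(x)\|_x^*=\sqrt\vartheta$;
\item $(1-\beta)\|s\|_x^*\le\|s\|_{x+h}^*\le(1-\beta)^{-1}\|s\|_x^*$;
\item $B(x+h)-B(x)-\nabla B(x)^Th\le\frac12\|h\|_x^2+\frac1{3(1-\beta)}\|h\|_x^3$;
\item if $\|s+\nabla B(x)\|_x^*\le1$, then $s\in\cK^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
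Differentiating the homogeneity identity gives $\nabla B(x)^Tx=-\vartheta$ and $\nabla^2B(x)x=-\nabla B(x)$, whence (i). Inverting \eqref{dikin} gives (ii). Integrating \eqref{dikin} twice along the segment bounds the left side of (iii) by $-r-\ln(1-r)=\sum_{i\ge2}r^i/i$ with $r=\|h\|_x$, which gives (iii).

For (iv), let $u\in\rmint\cK$ and $\varphi(t)=B(x+tu)$ for $t\ge0$. By self-concordance, $\varphi'+\sqrt{\varphi''}$ is nondecreasing. By homogeneity it equals $t^{-1}(\nabla B(z)^Tu+\|u\|_z)$ with $z=u+x/t$, so it tends to $0$ as $t\to\infty$. Hence $\nabla B(x)^Tu+\|u\|_x\le0$, and so $s^Tu\ge-\nabla B(x)^Tu-\|u\|_x\ge0$.
\end{proof}

\section{Optimality conditions}\label{sec:opt}

We use the approximate optimality conditions of \cite[Section 3]{HL}.

\begin{definition}[{\bf approximate stationary points}]
A point $x\in\Om$ is an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) of \eqref{prob} if, for some $\lambda\in\bR^m$,
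\[
\nabla f(x)+A^T\lambda\in\cK^*,\qquad\|\nabla f(x)+A^T\lambda\|_x^*\le\epsilon .
\]
It is an $(\epsilon,\sqrt\epsilon)$-SOSP if, in addition,
\begin{equation}\label{second}
u^T\nabla^2f(x)u\ge-\sqrt\epsilon\,\|u\|_x^2\quad\text{whenever }Au=0 .
\end{equation}
\end{definition}

From now on, fix $\epsilon\in(0,1)$ and $\beta\in[\sqrt\epsilon,1)$, and put
\[
\sigma=\sqrt\epsilon,\qquad
\mu=\frac{(1-\beta)\epsilon}{2[(1-\beta)^2+\sqrt\vartheta]},\qquad
\phi=f+\mu B,\qquad
e(x,z,\lambda)=\nabla f(x)+A^T\lambda+\mu\nabla B(z).
\]
Note that $\mu\le\epsilon/4\le\sigma/4$, because $(1-\beta)^2+1\ge2(1-\beta)$. A small value of $e$ certifies first-order stationarity.

\begin{lemma}\label{lem:fosp}
Let $x\in\Om$ and $z\in\rmint\cK$ satisfy $\|x-z\|_z\le\beta$. If $\|e(x,z,\lambda)\|_x^*\le(1-\beta)\mu$ for some $\lambda$, then $x$ is an $\epsilon$-FOSP.
\end{lemma}

\begin{proof}
Put $s=\nabla f(x)+A^T\lambda$. Lemma~\ref{lem:barrier}(ii) gives $\|s/\mu+\nabla B(z)\|_z^*\le1$, so $s\in\cK^*$ by part (iv). Parts (i) and (ii) give $\|s\|_x^*\le(1-\beta)\mu+\mu\sqrt\vartheta/(1-\beta)=\epsilon/2$.
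\end{proof}

\section{The Newton-CG based barrier method}\label{sec:method}

This section sets up the linear algebra, analyzes the two subroutines, and then states the NCGB method.

\subsection{Damped preconditioned Newton system}

Given $x\in\Om$, choose a square matrix $M$ with $MM^T=[\nabla^2B(x)]^{-1}$, and define
\begin{gather*}
Z=AM,\qquad Q=I-Z^T(ZZ^T)^{-1}Z,\qquad P=MQ,\qquad R=-(ZZ^T)^{-1}ZM^T,\\
g=P^T\nabla\phi(x),\qquad G=P^T\nabla^2f(x)P,\qquad H=P^T\nabla^2\phi(x)P=G+\mu Q .
\end{gather*}
The matrix $Q$ is the orthogonal projector onto $\ker Z$, and $M^T(I+A^TR)=P^T$. Hence, for all $d,w\in\bR^n$,
\begin{equation}\label{ident}
AP=0,\qquad \|Pd\|_x=\|Qd\|\le\|d\|,\qquad \|w+A^TRw\|_x^*=\|P^Tw\|,\qquad \|G\|\le\|\nabla^2f(x)\|_x^* .
\end{equation}
If $Au=0$, then $d=M^{-1}u$ satisfies $Pd=u$ and $\|d\|=\|u\|_x$. So $\lambda_{\min}(G)\ge-\sigma$ implies \eqref{second}. The quadratic model and the damped Newton system at $x$ are
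\[
q(d)=g^Td+\tfrac12d^THd\qquad\text{and}\qquad \bH y=-g,\quad\text{where }\bH=H+2\sigma I .
\]

\subsection{The capped conjugate gradient method}

Call $v$ a \emph{negative curvature vector} if $v^THv<-\sigma\|v\|^2$, that is, $v^T\bH v<\sigma\|v\|^2$. Algorithm~\ref{alg:cg} is the capped CG method of \cite{ROW20}, run without a prior bound on $\|H\|$ as in \cite{HL}. Its output has type SOL (approximate solution) or NC (negative curvature).

\begin{algorithm}[ht]
\caption{The capped CG method}\label{alg:cg}
{\small
\emph{Input:} symmetric $H\in\bR^{n\times n}$, $g\ne0$, and $\sigma,\zeta\in(0,1)$.

Set $y^0=0$, $r^0=g$, $p^0=-g$. If $p^0$ is a negative curvature vector, return it with type NC.

For $j=1,2,\dots$, perform the CG step
\[
a_{j-1}=\frac{\|r^{j-1}\|^2}{(p^{j-1})^T\bH p^{j-1}},\quad
y^j=y^{j-1}+a_{j-1}p^{j-1},\quad r^j=\bH y^j+g,\quad
p^j=-r^j+\frac{\|r^j\|^2}{\|r^{j-1}\|^2}\,p^{j-1}.
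\]
Let $U$ be the largest ratio $\|Hv\|/\|v\|$ over the nonzero vectors $v\in\{y^i,r^i,p^i:i\le j\}$, and set
\[
\kappa=2+\frac U\sigma,\qquad \tau=\frac{\sqrt\kappa}{\sqrt\kappa+1},\qquad T=\frac{4\kappa^4}{(1-\sqrt\tau)^2}.
\]
Take the first of the following exits that applies, if any.
\begin{enumerate}[(a)]
\item If $y^j$ is a negative curvature vector, return it with type NC.
\item If $\|r^j\|\le\zeta\|g\|/(3\kappa)$, return $y^j$ with type SOL.
\item If $p^j$ is a negative curvature vector, return it with type NC.
\item If $\|r^j\|^2>T\tau^j\|g\|^2$, compute $a_j$ and $y^{j+1}$. Find $i\in\{0,\dots,j-1\}$ such that $y^{j+1}-y^i$ is a negative curvature vector, and return this vector with type NC.
\end{enumerate}}
\end{algorithm}

We use the classical relations of CG \cite{HS52}: the residuals $r^i$ are mutually orthogonal, and $(p^i)^T\bH p^l=0$ for $i\ne l$. They hold for any symmetric $\bH$ as long as the denominators are nonzero (see also \cite[Appendix A]{ROW20}). Unrolling the recursion for $p^l$ gives
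\begin{equation}\label{unroll}
p^l=-\|r^l\|^2\sum_{s=0}^l\frac{r^s}{\|r^s\|^2},\qquad\text{and so}\qquad (r^s)^Tp^l=-\|r^l\|^2\quad(s\le l).
\end{equation}
If exits (b) and (c) are not taken, then $r^j\ne0$, $p^j\ne0$ and $(p^j)^T\bH p^j>0$. Thus all denominators are positive.

\begin{theorem}\label{thm:cg}
Algorithm~\ref{alg:cg} has the following properties.
\begin{enumerate}[{\rm (i)}]
\item The index $i$ required in exit {\rm(d)} exists.
\item If $\bar\kappa\ge2+\|H\|/\sigma$, it stops within
$J(\bar\kappa)=\min\{n,\lceil(\sqrt{\bar\kappa}+1)\ln(576\bar\kappa^7/\zeta^2)\rceil\}$ iterations.
\item An output $y$ of type SOL is nonzero and satisfies
\[
g^Ty\le0,\qquad q(y)\le-\sigma\|y\|^2,\qquad\|\bH y+g\|\le\zeta\sigma\|y\|/2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Suppose that exits (a)--(c) are not taken at iteration $j$, and that none of the vectors $w^i=y^{j+1}-y^i=\sum_{l=i}^ja_lp^l$ with $i<j$ is a negative curvature vector. We show that the condition in (d) fails. Put
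\[
E_i=\sum_{l=i}^ja_l\|r^l\|^2,\qquad S_i=\sum_{l=0}^i\|r^l\|^{-2}.
\]
Conjugacy gives $(w^i)^T\bH w^i=E_i$, and \eqref{unroll} gives $(r^s)^Tw^i=-E_i$ for $s\le i$. Bessel's inequality for the orthogonal vectors $r^0,\dots,r^i$ yields $E_i\ge\sigma\|w^i\|^2\ge\sigma E_i^2S_i$. That is,
\begin{equation}\label{product}
\sigma E_iS_i\le1\qquad(0\le i<j).
\end{equation}
Next, $r^l+p^l$ is a multiple of $p^{l-1}$, or is zero if $l=0$. By conjugacy, $(p^l)^T\bH p^l\le(r^l)^T\bH r^l\le\kappa\sigma\|r^l\|^2$, so $a_l\ge1/(\kappa\sigma)$ for $l\le j$. For $1\le i<j$, the Cauchy--Schwarz inequality and \eqref{product} now give
\[
\sqrt{E_iS_i}=\sqrt{(E_{i+1}+a_i\|r^i\|^2)(S_{i-1}+\|r^i\|^{-2})}
\ge\sqrt{E_{i+1}S_{i-1}}+\sqrt{a_i}
\ge\sqrt{E_{i+1}S_{i-1}}+\sqrt{E_iS_i/\kappa}.
\]
Since $1-\kappa^{-1/2}\le\tau$, it follows that $E_{i+1}/S_i\le\tau^2E_i/S_{i-1}$. Chain these inequalities, and use \eqref{product} and $E_{i+1}\le E_i$ at both ends:
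\[
\sigma E_j^2\le\frac{E_j}{S_{j-1}}\le\tau^{2j-2}\,\frac{E_1}{S_0}\le\frac{\tau^{2j-2}}{\sigma S_0^2}.
\]
Here $E_j\ge\|r^j\|^2/(\kappa\sigma)$ and $S_0=\|g\|^{-2}$. Therefore $\|r^j\|^2\le\kappa\tau^{j-1}\|g\|^2\le T\tau^j\|g\|^2$, because $\kappa/\tau\le2\kappa\le T$.

(ii) Suppose that no exit is taken at iteration $j$. Then $r^0,\dots,r^j$ are nonzero and orthogonal, so $j<n$. Moreover, $\zeta^2/(9\kappa^2)<T\tau^j$. We have $\ln(1/\tau)\ge1-\tau=1/(\sqrt\kappa+1)$, and $T\le64\kappa^5$ because $1-\sqrt\tau\ge(1-\tau)/2\ge1/(4\sqrt\kappa)$. Hence $j<(\sqrt\kappa+1)\ln(576\kappa^7/\zeta^2)$, where $\kappa\le\bar\kappa$.

(iii) Let $y=y^j$ and $r=r^j$. As $y$ lies in the span of $r^0,\dots,r^{j-1}$, we have $r^Ty=0$. Thus $g^Ty=-y^T\bH y$, which is nonpositive since exit (a) was not taken. It follows that $q(y)=\frac12g^Ty-\sigma\|y\|^2\le-\sigma\|y\|^2$. Finally,
\[
\|r\|\le\frac\zeta{3\kappa}\|r-\bH y\|\le\frac{\|r\|}6+\frac{\zeta\sigma}3\|y\|,
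\]
which gives the last bound. That bound forces $y\ne0$, since $g\ne0$.
\end{proof}

\begin{remark}\label{rem:cg}
Theorem~\ref{thm:cg} is essentially due to \cite{ROW20}; our contribution is the proof of (i). The sums $E_i$ and $S_i$ go back to \cite{HS52}. For positive definite systems, the counterpart of \eqref{product} is an error bound of Meurant and Tich\'y \cite[Theorem 1]{MT18}, derived there from Gauss--Radau quadrature. Its shape also recalls Muckenhoupt's condition for Hardy inequalities \cite{Mu72}. Other polynomial-free proofs of the CG rate, modeled on accelerated gradient methods, appear in \cite{DO19,KV16}. We have not found the passage from \eqref{product} to geometric decay in the literature.
\end{remark}

\subsection{The minimum eigenvalue oracle}

Given a symmetric matrix $G$ and $\delta\in(0,1)$, the oracle runs at most
\[
N=\min\{n,\,1+\lceil\sigma^{-1/2}\ln\delta^{-1}\rceil\}
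\]
Lanczos iterations from a fresh uniformly random unit vector. If it meets a unit vector $v$ with $v^TGv\le-\sigma/2$, it returns $v$ with type NC. Otherwise it \emph{accepts} $G$.

We quote the bound of Kuczy\'nski and Wo\'zniakowski \cite{KW92} in the form of \cite[Lemma 2]{ROW20}. For $\delta'\in(0,1)$, with probability at least $1-\delta'$, the Lanczos method finds a unit vector $v$ with $v^TGv\le\lambda_{\min}(G)+\sigma/2$ within
\[
\min\Big\{n,\,1+\Big\lceil\tfrac12\ln\big(2.75n/(\delta')^2\big)\sqrt{\|G\|/\sigma}\Big\rceil\Big\}
\]
iterations. Define the increasing function $\pi(t)=\sqrt{2.75n}\,\delta^{1/\sqrt t}$. For $\delta'=\pi(\|G\|)$ the displayed number equals $N$. Thus we have the following implication, which is trivial if $\pi(\|G\|)\ge1$:
\begin{equation}\label{lanczos}
\lambda_{\min}(G)<-\sigma\quad\Longrightarrow\quad\Pr(\text{the oracle accepts }G)\le\pi(\|G\|).
\end{equation}

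\subsection{The NCGB method for problem \eqref{prob}}

Algorithm~\ref{alg:main} is \cite[Algorithm 2]{HL}, with its two line search rules written as one by means of a weight $\omega_k$.\footnote{The pseudocode in \cite{HL} does not reset the type after a call of the oracle. Its analysis treats these directions as NC, and \cite[Algorithm 1]{HHL23} makes this explicit. We do the same.} A subscript $k$ indicates evaluation at $x^k$.

\begin{algorithm}[ht]
\caption{The NCGB method of He and Lu}\label{alg:main}
{\small
\emph{Input:} $x^0\in\Om$, $\epsilon,\zeta,\theta,\eta,\delta\in(0,1)$, and $\beta\in[\sqrt\epsilon,1)$.

Set $x^{-1}=x^0$ and $\lambda^{(2)}_0=0$. For $k=0,1,\dots$, do the following.
\begin{enumerate}[1.]
\item Set $\lambda_k^{(1)}=R_k\nabla\phi(x^k)$ and test whether
\begin{equation}\label{test}
\min\big\{\|e(x^k,x^k,\lambda_k^{(1)})\|_{x^k}^*,\ \|e(x^k,x^{k-1},\lambda_k^{(2)})\|_{x^k}^*\big\}\le(1-\beta)\mu .
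\end{equation}
If not, call Algorithm~\ref{alg:cg} with $H_k$ and $g_k$. If so, call the oracle with $G_k$; if it accepts, output $x^k$ and stop.
\item For an output $y$ of type SOL, set $d^k=\min\{1,\beta/\|Q_ky\|\}\,y$ and $\omega_k=\sigma$.

For an output of type NC, normalized to a unit vector $v$, set
\[
d^k=-\sgn(g_k^Tv)\min\{|v^TH_kv|,\ \beta/\|Q_kv\|\}\,v,\qquad\omega_k=\|d^k\|/2 .
\]
\item Let $\alpha_k$ be the largest $t\in\{1,\theta,\theta^2,\dots\}$ such that
\begin{equation}\label{search}
\phi(x^k+tP_kd^k)<\phi(x^k)-\eta\,\omega_k\|td^k\|^2,
\end{equation}
and set $x^{k+1}=x^k+\alpha_kP_kd^k$.
\item If the type is SOL and $\alpha_k=1$, set $\lambda_{k+1}^{(2)}=R_k(\nabla^2f(x^k)P_kd^k+\nabla\phi(x^k))$. Otherwise set $\lambda_{k+1}^{(2)}=\lambda_k^{(2)}$.
\end{enumerate}}
\end{algorithm}

In step 2, a vector $v$ from Algorithm~\ref{alg:cg} has $v^TH_kv<-\sigma$, and one from the oracle has $v^TH_kv\le-\sigma/2+\mu\le-\sigma/4$. Since $\beta/\|Q_kv\|\ge\sigma$, a direction of type NC satisfies
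\begin{equation}\label{length}
\|d^k\|\ge\sigma\ \text{ if it comes from Algorithm~\ref{alg:cg}},\qquad
\|d^k\|\ge\sigma/4\ \text{ if it comes from the oracle}.
\end{equation}

\section{Complexity results}\label{sec:complexity}

Let $\cL=\{x\in\Om:\phi(x)\le\phi(x^0)\}$. The following assumption is in force for the rest of the paper.

\begin{assumption}\label{assump}
There are constants $\Delta$, $L_H$ and $U_H$ such that, for every $x\in\cL$:
\begin{enumerate}[{\rm (a)}]
\item $\phi(x^0)-\phi(x)\le\Delta$;
\item $\|\nabla^2f(x+h)-\nabla^2f(x)\|_x^*\le L_H\|h\|_x$ whenever $Ah=0$ and $\|h\|_x\le\beta$;
\item $\|\nabla^2f(x)\|_x^*\le U_H$.
\end{enumerate}
\end{assumption}

This is implied by \cite[Assumption 1]{HL}, with the same $L_H$ and $U_H$ and with $\Delta=\phi^0-\underline\phi$ in the notation used there. Namely, $\phi^0=f(x^0)+\bar\mu\max\{B(x^0),0\}$ for a fixed $\bar\mu\ge\mu$, and $\underline\phi$ is a lower bound on $\Om$ for all functions $f+\tilde\mu B$ with $0<\tilde\mu\le\bar\mu$. These constants do not depend on $\epsilon$. Define
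\begin{gather*}
L=L_H+\frac1{2(1-\beta)},\qquad\rho=\frac{6(1-\eta)\theta}L,\qquad
c_d=\frac{(1-\beta)^3}{(L_H+\zeta+4)[(1-\beta)^2+\sqrt\vartheta]+1-\beta},\\
\csol=\eta\min\{c_d,\rho\}^2,\qquad\cnc=\frac\eta2\min\{1,\rho/2\}^2 .
\end{gather*}
The numbers $c_d$, $\csol$ and $\cnc$ equal those of \cite{HL}.

Let $x\in\cL$ and $\|Qd\|\le\beta$. Then $x+Pd\in\Om$ by \eqref{dikin} and \eqref{ident}. Taylor's formula with Assumption~\ref{assump}(b) gives
\begin{align}
&\|\nabla f(x+Pd)-\nabla f(x)-\nabla^2f(x)Pd\|_x^*\le L_H\|d\|^2/2,\label{taylor1}\\
&\phi(x+Pd)\le\phi(x)+q(d)+L\|d\|^3/6.\label{taylor2}
\end{align}
For \eqref{taylor2}, add the remainder bound $L_H\|d\|^3/6$ for $f$ to $\mu$ times the bound in Lemma~\ref{lem:barrier}(iii), and use $\mu\le1/4$.

\subsection{Iteration complexity}

The first lemma treats all directions at once. It shows that a step is either full or long.

\begin{lemma}\label{lem:descent}
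Suppose that $x^k\in\cL$ and Algorithm~\ref{alg:main} does not stop at $x^k$. Then $x^{k+1}$ is well defined, $x^{k+1}\in\cL$, $\|x^{k+1}-x^k\|_{x^k}\le\beta$, and
\begin{equation}\label{dichotomy}
\alpha_k=1\qquad\text{or}\qquad\alpha_k\|d^k\|\ge\rho\,\omega_k .
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$. By \eqref{ident}, the first norm in \eqref{test} is $\|g\|$, so Algorithm~\ref{alg:cg} is only called with $g\ne0$. By Theorem~\ref{thm:cg} and \eqref{length}, $d$ is defined and nonzero, and $\|Qd\|\le\beta$ by construction. We claim that
\begin{equation}\label{model}
q(td)\le-\omega\|td\|^2\qquad(0\le t\le1).
\end{equation}
If $g^Tu\le0$, then $q(tu)\le t^2q(u)$ for $t\in[0,1]$. For type SOL, apply this to $u=y$ and use Theorem~\ref{thm:cg}(iii). For type NC, apply it to $u=d$, which satisfies $g^Td\le0$ and $q(d)\le\frac12\|d\|^2v^THv\le-\frac12\|d\|^3$. This proves \eqref{model}.

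If $t\in(0,1]$ violates \eqref{search}, then \eqref{taylor2} and \eqref{model} give
\[
-\eta\omega\|td\|^2\le-\omega\|td\|^2+L\|td\|^3/6,\qquad\text{that is,}\qquad\theta t\|d\|\ge\rho\,\omega .
\]
So the line search terminates. If $\alpha<1$, taking $t=\alpha/\theta$ proves \eqref{dichotomy}. The other assertions follow from \eqref{dikin}, \eqref{ident} and \eqref{search}.
\end{proof}

The second lemma shows that a full but short Newton step is followed by a call of the oracle.

\begin{lemma}\label{lem:short}
Suppose that $x^k\in\cL$, $d^k$ has type SOL, $\alpha_k=1$ and $\|d^k\|<c_d\sigma$. Then \eqref{test} holds at iteration $k+1$.
\end{lemma}

\begin{proof}
Drop the index $k$, and put $x^+=x+Pd$ and $w=\nabla^2f(x)Pd+\nabla\phi(x)$. The second vector tested at iteration $k+1$ is
\[
e^+=e(x^+,x,Rw)=\big[\nabla f(x^+)-\nabla f(x)-\nabla^2f(x)Pd\big]+\big[w+A^TRw\big].
\]
Since $\|Qd\|<\sigma\le\beta$, the output of Algorithm~\ref{alg:cg} was not shortened, so $d=y$. Also, $P^Tw=Gd+g=(\bH d+g)-2\sigma d-\mu Qd$. Hence \eqref{ident}, \eqref{taylor1} and Theorem~\ref{thm:cg}(iii) give
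\[
\|e^+\|_x^*\le\Big(\frac{L_H}2\|d\|+\frac{\zeta\sigma}2+2\sigma+\mu\Big)\|d\|
\le c_d\Big(\frac{L_H+\zeta+4}2\,\epsilon+\mu\Big)=(1-\beta)^2\mu,
\]
where the equality follows from the definitions of $c_d$ and $\mu$. By Lemma~\ref{lem:barrier}(ii), $\|e^+\|_{x^+}^*\le(1-\beta)\mu$.
\end{proof}

We can now prove the main theorem, \cite[Theorem 8]{HL}.

\begin{theorem}[{\bf iteration complexity}]\label{thm:main}
Let
\[
K_2=\Big\lceil\frac{64\Delta}{\cnc}\,\epsilon^{-3/2}\Big\rceil+1,\qquad
K_1=\Big\lceil\frac{\Delta}{\min\{\csol,\cnc\}}\,\epsilon^{-3/2}\Big\rceil+K_2 .
\]
Algorithm~\ref{alg:main} is well defined, its iterates lie in $\Om$, and it has the following properties.
\begin{enumerate}[{\rm (i)}]
\item It calls the minimum eigenvalue oracle at most $K_2$ times.
\item It calls Algorithm~\ref{alg:cg} at most $K_1$ times.
\item It stops within $K_1+K_2$ iterations, and its output $x^k$ is always an $\epsilon$-FOSP. The output is certified as an $(\epsilon,\sqrt\epsilon)$-SOSP with error probability at most
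\[
\pi(\|G_k\|)=\sqrt{2.75n}\,\delta^{\|G_k\|^{-1/2}}\le\sqrt{2.75n}\,\delta^{U_H^{-1/2}}.
\]
That is, given any history leading to an iterate $x^k$ that is not an $(\epsilon,\sqrt\epsilon)$-SOSP, the method stops at $x^k$ with at most this probability.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:descent} and induction, all iterates are defined and lie in $\cL$. The decreases $D_k=\phi(x^k)-\phi(x^{k+1})$ sum to at most $\Delta$, and $D_k>\eta\,\omega_k(\alpha_k\|d^k\|)^2$ by \eqref{search}. Now apply \eqref{dichotomy}.
\begin{itemize}
\item For type NC, $D_k>\cnc\|d^k\|^3$. By \eqref{length}, this is at least $\cnc\epsilon^{3/2}$ after a call of Algorithm~\ref{alg:cg}, and at least $\cnc\epsilon^{3/2}/64$ after a call of the oracle.
\item For type SOL, if $\alpha_k\|d^k\|\ge\min\{c_d,\rho\}\sigma$, then $D_k>\csol\epsilon^{3/2}$. Otherwise $\alpha_k=1$ and $\|d^k\|<c_d\sigma$, so the next iteration calls the oracle by Lemma~\ref{lem:short}.
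\end{itemize}
Every call of the oracle that does not stop the method thus decreases $\phi$ by at least $\cnc\epsilon^{3/2}/64$. This proves (i). Every call of Algorithm~\ref{alg:cg} decreases $\phi$ by at least $\min\{\csol,\cnc\}\epsilon^{3/2}$ or immediately precedes a call of the oracle. This proves (ii).

Each iteration makes one call, so there are at most $K_1+K_2$ iterations. The method can stop only where \eqref{test} holds, and such an iterate is an $\epsilon$-FOSP by Lemmas~\ref{lem:fosp} and~\ref{lem:descent}. If it violates \eqref{second}, then $\lambda_{\min}(G_k)<-\sigma$, so \eqref{lanczos} applies. Finally, $\|G_k\|\le U_H$ by \eqref{ident}.
\end{proof}

\begin{remark}
The probability bound in \cite[Theorem 8]{HL} depends on the final iterate and is obtained by applying the Lanczos guarantee to the last call. Statement (iii) spells out this guarantee. For the run as a whole, a union bound over the calls shows that the output fails to be an $(\epsilon,\sqrt\epsilon)$-SOSP with probability at most $K_2\pi(U_H)$. Running the method with $\delta K_2^{-\sqrt{U_H}}$ in place of $\delta$ removes the factor $K_2$, and increases $N$ only by a logarithmic factor.
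\end{remark}

\subsection{Operation complexity}

We count the same operations as \cite[Theorem 9]{HL}. Take $M_k^{-T}$ to be the Cholesky factor of $\nabla^2B(x^k)$. A product of $M_k$ or $M_k^T$ with a vector is then one triangular substitution.

\begin{theorem}[{\bf operation complexity}]\label{thm:oper}
Let $J=J(3+U_H/\sigma)$ and
\[
\bar N=(J+2)K_1+(N+1)K_2
=\widetilde\cO\Big(\min\{n,\epsilon^{-1/4}\}K_1+\min\big\{n,1+\lceil\epsilon^{-1/4}\ln\delta^{-1}\rceil\big\}K_2\Big),
\]
so that $\bar N=\widetilde\cO(\epsilon^{-3/2}\min\{n,\epsilon^{-1/4}\})$. The main operations of Algorithm~\ref{alg:main} are bounded as follows.
\begin{enumerate}[{\rm (i)}]
\item For $\cK=\bR^n_+$ and $B(x)=-\sum_i\ln x_i$: at most $\bar N$ Hessian-vector products of $f$, and at most $K_1+K_2\le\bar N$ products of an $m\times n$ matrix with its transpose.
\item For a general cone: at most $K_1+K_2$ Cholesky factorizations of $\nabla^2B$, at most $\bar N$ Hessian-vector products of $f$, and at most $(2m+6)\bar N$ triangular substitutions.
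\end{enumerate}
\end{theorem}

\begin{proof}
Each iteration factors $\nabla^2B(x^k)$, forms $Z_k$ by $m$ substitutions, and forms and inverts $Z_kZ_k^T$ in $\cO(m^2n)$ arithmetic operations. After that, a product with $G_k$ or $H_k$ costs one Hessian-vector product, two substitutions and $\cO((m+1)n)$ further arithmetic operations.

Since $\|H_k\|\le U_H+\mu\le U_H+\sigma$, Theorem~\ref{thm:cg}(ii) shows that Algorithm~\ref{alg:cg} needs at most $J+1$ products $H_kp^i$. All its other products are linear combinations of these. The oracle needs at most $N$ products. Computing $v^TH_kv$ in step 2, or $\lambda^{(2)}_{k+1}$ in step 4, costs no more than one further product. Three more substitutions give $M_k^T\nabla\phi(x^k)$ (hence $g_k$ and $\lambda_k^{(1)}$), the second norm in \eqref{test}, and $P_kd^k$.

By Theorem~\ref{thm:main}, the totals are at most $\bar N$ Hessian-vector products and $2\bar N+(m+3)(K_1+K_2)\le(2m+6)\bar N$ substitutions. In case (i), $M_k$ is diagonal, so a factorization or a substitution costs only $\cO(n)$. In case (ii), the work on $Z_kZ_k^T$ is covered by the $\cO(mn^2)$ cost of $m$ substitutions.
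\end{proof}

\end{document}
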